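# Constructing Inner Approximations of Steady-State Security Regions with Self-Mapped Zonotopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-point certificates for AC power flow prove that a box of injections is secure by exhibiting a polytope of states that is mapped into itself. The size of the box depends on the faces of the polytope and on how the equations are split into nonlinear terms. Both are usually chosen by hand. We replace the polytope by a zonotope generated by the equations. The resulting condition contains that of Nguyen, Dvijotham and Turitsyn as a special case. It accepts every symmetric box that can be certified with Taylor-majorant bounds by any polytope, with any number of faces and any splitting, and it can be stronger than all of them by an unbounded factor. Although the zonotope has exponentially many generators, a randomized polynomial-time algorithm finds the globally best certified box up to a scaling by $1-\varepsilon$. No assumption is made on topology, losses or bus types. On lossless periodic grids with a small angle limit $\gamma$, the certificate recovers every truly secure symmetric box up to a factor $1-O(\gamma^2)$, uniformly in the grid size, while the fraction recovered by the standard polytope tends to zero.

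## I. Introduction

An operating point of a power system must remain feasible when loads and renewable outputs depart from their forecasts. The injections for which the AC power flow equations have a solution within the operating limits form the steady-state security region. This region is nonconvex, and AC feasibility is NP-hard to decide [2]. Operators therefore need simple subsets of it that come with a proof. Boxes are especially useful, because they let each injection vary independently of the others.

Fixed-point constructions of such subsets go back to [3] and were developed for distribution networks in [4]. Nguyen, Dvijotham and Turitsyn [1] gave a construction for general networks. They write the equations as linear combinations of simple primitives, bound each primitive on a polytope with face normals given by a matrix $A$, and apply Brouwer's theorem. The box is found by local search. They report that the result depends heavily on $A$ and on the primitives, and they leave the best choice open. The corresponding choice of a norm was left open in [5].

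Later work strengthened the method for a given choice. Concave envelopes make the condition convex [6], and robust versions appear in [7], [8]. Thacker [9] obtains uniqueness from a strict inequality of the same form. On one test network, he also finds that adding bounds based on voltage differences raises the share of verified outages from 28% to 80%. Zhu [10] lets the polytope move with the linear prediction and keeps the cancellations among the quadratic terms. In all these works the faces are fixed beforehand. A different approach combines degree theory with convex relaxations [11].

In this work we give one computable certificate that competes with all choices at once.

1. Theorem 1 extends the condition of [1] so that cancellations between primitives are kept at every order.
2. Theorem 2 optimizes the new certificate globally over symmetric boxes, in randomized polynomial time.
3. Theorem 3 shows that it contains every polytope certificate based on Taylor majorants, including that of [10]. Under symmetric limits, it is also within a factor three of the one-sided bounds of [1], for every $A$.
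4. Theorems 4 and 5 compare it with the true security region on two families of networks. Its relative loss is small and independent of the size, while the relative coverage of [1] tends to zero.

Several ingredients are known. Degree-by-degree expansion with a bounded remainder belongs to Cauchy's method of majorants and to Taylor models [12]. Power series are used for load flow in [13], and polynomial images of zonotopes in reachability analysis [14]. The monotone product of zonotopes is studied in [15], [16]. Random reduction of generators is due to Schechtman [17], with faster algorithms in [18]. Repeated compression along sums and products, closely related to our Lemma 4, is used to estimate total variation distances in [19], [20]. Our contribution is the certificate, its global optimization and the comparison theorems.

## II. Notation and problem formulation

Inequalities and absolute values are entrywise, $\odot$ is the entrywise product, and $\mathbf 1$ is the all-ones vector. For a matrix, $F=F^+-F^-$ is the splitting into positive and negative parts.

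The *zonotope* with generators $\zeta_1,\dots,\zeta_q$ is $Z=\{\sum_jt_j\zeta_j:|t_j|\le1\}$. We put $|Z|=\sum_j|\zeta_j|$, so that $|FZ|$ lists the exact maxima of the entries of $Fx$ over $x\in Z$. A Minkowski sum concatenates the lists of generators. For a multilinear map $\Phi$, the zonotope $\Phi[Z^1,\dots,Z^p]$ is generated by the values of $\Phi$ on all tuples of generators.

A network with admittance matrix $Y$ obeys
$$p_i+\mathrm jq_i=\sum_l\overline Y_{il}V_iV_l\,e^{\mathrm j(\theta_i-\theta_l)} .\tag{1}$$
Limits are imposed on voltage magnitudes, line angle differences, generator outputs and apparent line flows. An input is *secure* if (1) has a solution within all limits. A box is secure if all its points are.

## III. Feasibility certificates for input-affine systems

Measure the state $x\in\mathbb R^n$ and the input $u\in\mathbb R^k$ from a feasible base point. Following [1], consider
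$$Mf(x)=Mf(0)+Ru,\qquad \pm Ax\le\ell_{\max}^\pm,\qquad h(x)=Tf(x)\le0 .\tag{2}$$
Here $f:\mathbb R^n\to\mathbb R^m$ is a continuously differentiable vector of primitives, $A$ has full column rank, and $J_\star=M\,\partial f(0)$ is invertible. Define the residual $g(x)=f(x)-f(0)-\partial f(0)x$, the vector $h_\star=h(0)$, and
$$G=J_\star^{-1}R,\quad H=-J_\star^{-1}M,\quad B=AG,\quad C=AH,$$
$$D=T\,\partial f(0)G,\qquad E=T+T\,\partial f(0)H .$$
The equations are equivalent to $x=Gu+Hg(x)$. At a solution,
$$Ax=Bu+Cg(x),\qquad h(x)=h_\star+Du+Eg(x).\tag{3}$$

Suppose that $\pm g(x)\le g^\pm(\ell_x)$ whenever $\pm Ax\le\ell_x^\pm$. The main result of [1] is that the box $\pm u\le\ell_u^\pm$ is secure if
$$\begin{aligned}
&B^+\ell_u^\pm+B^-\ell_u^\mp+C^+g^\pm(\ell_x)+C^-g^\mp(\ell_x)\le\ell_x^\pm\le\ell_{\max}^\pm,\\
&h_\star+D^+\ell_u^++D^-\ell_u^-+E^+g^+(\ell_x)+E^-g^-(\ell_x)\le0 .
\end{aligned}\tag{4}$$
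This lets every primitive take its worst value independently of the others. We shall allow that only for a remainder of high order.

Choose a set $\mathcal K$ of primitives to expand. For $i\in\mathcal K$, assume that $g_i$ is an everywhere convergent power series in $z=Ax$, and define its *majorant* $\hat g_i$:
$$g_i=\sum_{|\alpha|\ge2}g_{i\alpha}z^\alpha,\qquad \hat g_i(\ell)=\sum_{|\alpha|\ge2}|g_{i\alpha}|\,\ell^\alpha .$$
Let $g^{(p)}$ be the symmetric $p$-linear map associated with the terms of degree $p$, with zero entries outside $\mathcal K$. Define $\hat g^{(p)}$ in the same way from $\hat g$.

Given $w\in\mathbb R_+^k$ and $\nu\in\mathbb R_+^m$, let $Z_1$ be generated by the columns of $G\operatorname{diag}(w)$ and $H\operatorname{diag}(\nu)$. The second group of generators reserves room for the remainder. For $d\ge2$ put
$$W_d=\sum_{p=2}^d\ \sum_{d_1+\dots+d_p=d}g^{(p)}[Z_{d_1},\dots,Z_{d_p}],\qquad Z_d=HW_d ,\tag{5}$$
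where the $d_i$ are positive integers. Let $\rho_N$ be the sum of the coefficients of all powers $t^d$ with $d>N$ in $\hat g\big(\sum_{e\le N}t^e|AZ_e|\big)$. Set $\rho_\infty=0$.

**Theorem 1 (Self-mapped zonotope).** *Let $1\le N\le\infty$ and $\ell_u^\pm,\ell_v^\pm,\ell_x^\pm\ge0$. Form (5) with $w=\max(\ell_u^+,\ell_u^-)$ and $\nu=\max(\ell_v^+,\ell_v^-)$. Suppose that*
$$B^+\ell_u^\pm+B^-\ell_u^\mp+C^+\ell_v^\pm+C^-\ell_v^\mp+\sum_{d=2}^N|AZ_d|\le\ell_x^\pm\le\ell_{\max}^\pm,\tag{6}$$
$$\ell_{v,i}^\pm\ge\rho_{N,i}\quad(i\in\mathcal K),\qquad \ell_{v,i}^\pm\ge g_i^\pm(\ell_x)\quad(i\notin\mathcal K),\tag{7}$$
$$h_\star+D^+\ell_u^++D^-\ell_u^-+E^+\ell_v^++E^-\ell_v^-+\sum_{d=2}^N|EW_d|\le0 .\tag{8}$$
*Then, for every $u$ with $\pm u\le\ell_u^\pm$, system (2) has a solution, and this solution satisfies $|Ax-Bu|\le|C|\nu+\sum_{d=2}^N|AZ_d|$.*

For $\mathcal K=\emptyset$ and $\ell_v^\pm=g^\pm(\ell_x)$, these conditions are exactly (4). All proofs are in the appendices.

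From now on all primitives are expanded and boxes are symmetric, $|u|\le w$. Put $\ell_{\max}=\min(\ell^+_{\max},\ell^-_{\max})$ and $b=(\ell_{\max};-h_\star)$. Assume strict feasibility, $b>0$. For $\nu=\eta\mathbf 1$ define
$$P_1=\big(|B|w+\eta|C|\mathbf 1;\ |D|w+\eta|E|\mathbf 1\big),\qquad P_d=\big(|AZ_d|;\ |EW_d|\big)\quad(d\ge2).$$
Each entry of $P_d(w,\eta)$ is a homogeneous polynomial of degree $d$ with nonnegative coefficients.

**Construction of the optimal box.** For a quality function $c$ and a margin $\eta\ge0$, solve
$$\max\ c(w)\quad\text{over}\quad\mathcal W_\eta=\Big\{w\ge0:\ \sum_{d\ge1}P_d(w,\eta)\le b\Big\}.\tag{9}$$

Every $w\in\mathcal W_\eta$ defines a secure box, by Theorem 1 with $N=\infty$. The constraints are convex in $\log w$. The difficulty is that the number of generators in $P_d$ grows exponentially with $d$.

For statements about running time, we assume that the data are rational and that each primitive depends on a bounded number of entries of $Ax$. Its Taylor coefficients up to degree $N$ must be computable in time polynomial in $N$. Put $\Gamma=\max(2,\max_i\hat g_i(\ell_{\max}))$.

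**Theorem 2 (Global optimization).** *Let $c$ be nondecreasing, and let $y\mapsto c(e^y)$ be concave and given by an oracle for values and supergradients. Let $\varepsilon,\eta,\beta\in(0,1/3)$. There is a randomized algorithm, with running time polynomial in the size of the data, $1/\varepsilon$, $\log(\Gamma/\eta)$ and $\log(1/\beta)$, for which the following hold with probability at least $1-\beta$.*

1. *If it returns $w$, then the box $|u|\le w$ is secure.*
2. *If $\mathcal W_\eta\cap[\eta,1/\eta]^k$ is nonempty, it returns a $w$ with $c(w)\ge c((1-\varepsilon)w')$ for every $w'$ in that set.*

Both the margin and the error probability may thus be exponentially small.

### A. Admissible quality functions

The robustness radius corresponds to $c(w)=\min_j\log w_j$, and the volume to $c(w)=\sum_j\log w_j$. For independent standard normal inputs, the log-probability of the box is $c(w)=\sum_j\log\operatorname{erf}(w_j/\sqrt2)$. This is also concave in $\log w$, because $\log|u_j|$ has a log-concave density and hence a log-concave distribution function.

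### B. Comparison with every choice of the matrix $A$

We allow a competing polytope to have arbitrary faces and to move affinely with the input. A *majorant certificate* for the box $|u|\le w$ consists of:

- linear forms $z'=A'x+A''u$, in any finite number, and bounds $\ell'\ge0$ for them;
- a finite vector $g'$ of power series in $z'$, without terms of degree below two, such that $\hat g'(\ell')$ is finite;
- matrices $H',E'$ with $H'g'(z')=Hg(x)$ and $E'g'(z')=Eg(x)$ as power series in $(x,u)$.

These must satisfy
$$|A'G+A''|w+|A'H'|\hat g'(\ell')\le\ell',\tag{10}$$
$$|B|w+|AH'|\hat g'(\ell')\le\ell_{\max},\qquad |D|w+|E'|\hat g'(\ell')\le-h_\star .\tag{11}$$

The maps $Hg$ and $Eg$ depend only on the functions $Mf$ and $Tf$. Hence (4) with the bounds $g^\pm=\hat g$ is of this form, for every enlargement of $A$ and every choice of primitives. The certificate of [10], with the exact inverse Jacobian and its limits imposed on the whole box, is also covered. There $z'=(u,x-Gu)$ and the primitives are the quadratic monomials.

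We say that the certificate has *thickness* $\eta_0$ if $\eta_0|A'H|\mathbf 1\le\ell'$ and $\eta_0(|C|\mathbf 1;|E|\mathbf 1)\le b$. Every certificate with $\ell'>0$ has a positive thickness.

**Theorem 3 (All polytopes at once).** *If $w$ has a majorant certificate, then $w\in\mathcal W_0$. If the certificate has thickness $\eta_0$, then $t^2w\in\mathcal W_{t(1-t)\eta_0}$ for every $t\in(0,1]$.*

Taking $t=1-\varepsilon$ and applying Theorem 2 gives the following.

**Corollary 1.** *Let $0<\eta_0\le1$, and run the algorithm with $\eta=\varepsilon(1-\varepsilon)\eta_0$. With probability at least $1-\beta$, its output is secure and satisfies $c(w)\ge c((1-3\varepsilon)w')$ for every $w'\in[\eta_0,1/\eta_0]^k$ that has a majorant certificate of thickness $\eta_0$.*

The algorithm is not given the competing polytope, and its running time does not depend on the number of faces.

One-sided bounds, such as $0\le z^2\le\ell^2$, can be sharper than majorants. Their advantage is at most a constant when the limits are *symmetric*. By this we mean that $\ell^+_{\max}=\ell^-_{\max}$ and that the nonlinear limits come in opposite pairs $\pm(h_i-h_{\star,i})\le-h_{\star,i}$.

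**Corollary 2.** *Assume symmetric limits. Suppose that (4) certifies $|u|\le w$ for some matrix containing the rows of $A$ and some choice of primitives. Then $w/\chi$ has a majorant certificate, and so lies in $\mathcal W_0$, in each of the following cases.*

1. *$\chi=2$, if the residuals are quadratic monomials in the rows, each bounded over the full ranges of its arguments.*
2. *$\chi=3$, if the primitives are products of $\cosh$ or $\sinh$ with $\cos$ or $\sin$, bounded as in [1, App. B], with angle bounds at most $\pi/2$.*

In the other direction the gap is unbounded.

**Proposition 1.** *For every $p\ge1$ there is a quadratic system with $O(p^2)$ variables for which $p^{-1/8}\mathbf 1\in\mathcal W_0$, while $r\mathbf 1$ has a majorant certificate only if $r\le(3/p)^{1/4}$.*

Finally, consider arbitrary symmetric convex sets with exact bounds, such as the norm balls of [5]. Against these, the loss depends only on the number of inputs.

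**Proposition 2.** *Let $g$ be quadratic and let $X$ be the unit ball of a norm $\|\cdot\|$. Suppose that, for all $x\in X$ and $|u|\le w$,*
$$Gu+Hg(x)\in X,\qquad|Ax|\le\ell_{\max},\qquad|Du+Eg(x)|\le-h_\star .$$
*Let $\eta\ge0$ satisfy $\eta\sum_i\|He_i\|\le1$ and $\eta|E|\mathbf 1\le-h_\star$. Then $tw\in\mathcal W_{t\eta}$ for $t=1/(25\sqrt k)$.*

## IV. Steady-state security

### A. The AC model with thermal and reactive limits

Let $x$ collect the deviations of the non-slack angles and the load voltages. Let $u$ collect those of the uncertain injections, and let $Ax$ list the line angles and load voltages. Equations (1) and the generator outputs are linear combinations of $V_i^2$, $V_iV_l\cos\theta_{il}$ and $V_iV_l\sin\theta_{il}$. We add the constant $1$ and the squared apparent flow at each line end as further primitives.

Each primitive is then an entire function of at most three entries of $Ax$, and all limits have the form (2). Theorems 1–3 therefore apply to meshed lossy networks with PV and PQ buses, at any strictly feasible base point with an invertible Jacobian. They also apply to the admittance representation of [1], whose primitives have two arguments each.

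### B. The lossless model

Consider a connected lossless network with unit voltages, susceptances $\mu_e>0$ and a flat base point. Let $A$ be the reduced incidence matrix. Angles are real variables, and the model is
$$A^{\mathsf T}\operatorname{diag}(\mu)\sin(Ax)=Ru,\qquad|Ax|\le\gamma\mathbf 1,\qquad0<\gamma\le1 .\tag{12}$$
Here $g=\sin z-z$ and $C=-\Pi$. The matrix $\Pi$ is the projection onto the range of $A$ that is orthogonal for $\|z\|_\mu^2=\sum_e\mu_ez_e^2$, called the cutset projection in [21]. The bounds of [1] are $g^\pm=\ell_x^\mp-\sin\ell_x^\mp$.

There is at most one solution with $|z|\le\frac\pi2\mathbf 1$. Indeed, two solutions satisfy $\sum_e\mu_e(z_e-z_e')(\sin z_e-\sin z_e')=0$.

## V. Test networks

We compare the certificates with the true region analytically. In this section, (4) is used with the rows and bounds of Section IV-B.

### A. A ring with a weak tie

Take a ring of $4L$ lines with $\mu_e=1$. Bus $0$ is the slack, and the only input is the injection at bus $2L$. A tie of susceptance $1/L$ joins buses $L$ and $3L$.

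**Theorem 4.** *The security region is $|u|\le2\sin\gamma$. The set $\mathcal W_\eta$ contains every $w$ with*
$$0\le w\le(1-\gamma^4/50)\,2\sin\gamma-10L^{3/2}\eta .$$
*Every input certified by (4) satisfies $|u|\le5(\gamma/L)^{1/3}$. The same holds for the convex restriction of [6] with the same rows and primitives, for any envelopes that are exact at the base point.*

### B. Square grids with uncertainty at every bus

Take the periodic $L\times L$ grid, $L\ge3$, with $\mu_e=1$. Every bus $j$ has its own input $u_j$. The imbalance is shared equally, so the net injection is $u_j-L^{-2}\sum_iu_i$.

**Theorem 5.** *There are absolute constants $\gamma_0,c_0>0$ such that the following hold for all $\gamma\le\gamma_0$ and all $L$, with $\eta=\gamma^3/L^2$.*

1. *If the box $|u|\le w$ is secure, then $(1-c_0\gamma^2)w\in\mathcal W_\eta$.*
2. *The radius of a cube certified by (4) is at most $c_0/(\gamma\sqrt{\log L})$ times that of the largest secure cube.*

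On these grids, Theorem 2 therefore approximates the best truly secure box, whatever its shape. The estimate behind part 1 is a discrete counterpart of Mingione's gradient bounds by Riesz potentials [22].

## VI. Conclusion

For symmetric boxes, one zonotope certificate contains the majorant certificates of all polytopes and all choices of primitives. It can be optimized globally in polynomial time, and on the test networks its relative loss does not grow with the size.

The algorithm is randomized, its polynomial running time has high degree, and we have not tested it numerically. The comparisons keep the base point and the state coordinates fixed. We do not claim to contain the full convex restriction of [6] or the regions obtained from the relaxations of [11]. A deterministic algorithm and the removal of the constants in Corollary 2 remain open.

## Appendix A. Validation of the construction

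The following properties are known [15], [16].

**Lemma 1.** *Let $\Phi$ be multilinear.*

1. *If $x^i\in Z^i$ for all $i$, then $\Phi(x^1,\dots,x^p)\in\Phi[Z^1,\dots,Z^p]$.*
2. *In each argument, $\Phi[\cdot]$ is additive, positively homogeneous and monotone under inclusion.*
3. *$|g^{(p)}[Z^1,\dots,Z^p]|\le\hat g^{(p)}(|AZ^1|,\dots,|AZ^p|)$.*

*Proof.* For part 1, expand each $x^i$ in its generators. The products of the coefficients lie in $[-1,1]$.

Additivity and homogeneity are immediate. For monotonicity, recall that $Z\subseteq Z'$ exactly when $|a^{\mathsf T}Z|\le|a^{\mathsf T}Z'|$ for all $a$. Fix generators of $Z^2,\dots,Z^p$. Their total contribution to $|a^{\mathsf T}\Phi[Z^1,\dots,Z^p]|$ is $|\tilde a^{\mathsf T}Z^1|$, where $\tilde a$ does not depend on $Z^1$. This is monotone in $Z^1$.

For part 3, apply the triangle inequality to each tuple of generators and sum. ∎

**Proof of Theorem 1.** Let $\mathcal U=\{\pm u\le\ell_u^\pm\}$ and $\mathcal V=\{\pm v\le\ell_v^\pm\}$, and put
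$$\mathcal X=G\mathcal U+H\mathcal V+\sum_{d=2}^NZ_d .$$
By (6), $\pm Ax\le\ell_x^\pm$ on $\mathcal X$. The set is convex. It is compact, also for $N=\infty$, because $\sum_d|AZ_d|$ is finite and $A$ has full column rank.

Write $x\in\mathcal X$ as $\sum_{d\le N}x_d$ with $x_d\in Z_d$, using $G\mathcal U+H\mathcal V\subseteq Z_1$. The entries of $g(x)$ in $\mathcal K$ are those of
$$\sum_{p\ge2}\ \sum_{d_1,\dots,d_p\le N}g^{(p)}(x_{d_1},\dots,x_{d_p}).$$
By Lemma 1, this series is dominated by $\hat g(\sum_d|AZ_d|)<\infty$, so it can be rearranged. For $d\le N$, the terms with $d_1+\dots+d_p=d$ add up to a point of $W_d$. All other terms together are at most $\rho_N$ in absolute value. For $i\notin\mathcal K$ we have $\pm g_i(x)\le g_i^\pm(\ell_x)$. Thus (7) gives
$$g(x)\in\mathcal V+\sum_{d=2}^NW_d .\tag{13}$$

Consequently $x\mapsto Gu+Hg(x)$ maps $\mathcal X$ into itself for each $u\in\mathcal U$. Brouwer's theorem gives a fixed point. It obeys the linear limits by (6). Substituting (13) into (3) gives $h(x)\le0$ by (8), and also the stated error bound. ∎

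**Lemma 2 (Truncation).** *Let $0<t<1$. If $\sum_{d\le N}P_d(w,\eta)\le b$ and $t^N\Gamma\le\eta$, then the box $|u|\le tw$ is secure.*

*Proof.* Apply Theorem 1 with $\ell_u^\pm=tw$, $\ell_v^\pm=t\eta\mathbf 1$ and $\ell_x^\pm=\ell_{\max}$. This scales $Z_d$ and $W_d$ by $t^d$, so (6) and (8) hold. Also $\rho_N\le t^{N+1}\hat g(\ell_{\max})\le t\eta\mathbf 1$, which is (7). ∎

## Appendix B. Computing the optimal box

### A. Reduction of generators

The next lemma is a form of Schechtman's sampling argument [17].

**Lemma 3.** *Given a zonotope $Z\subset\mathbb R^r$ and $\delta,\beta\in(0,1)$, one can compute in randomized polynomial time a zonotope $\hat Z$ with*
$$q'=O\big(r\delta^{-2}(r\log(2/\delta)+\log(1/\beta))\big)$$
*generators, each a multiple of a generator of $Z$, such that $Z\subseteq\hat Z\subseteq(1+\delta)Z$ with probability at least $1-\beta$.*

*Proof.* We may assume that the generators $\zeta_1,\dots,\zeta_q$ are nonzero and span $\mathbb R^r$. Then $\|a\|=|a^{\mathsf T}Z|$ is a norm. Compute $\pi_j=\max\{a^{\mathsf T}\zeta_j:\|a\|\le1\}$ by linear programming.

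Let $a_1,\dots,a_r$ be unit vectors of maximal determinant. By Cramer's rule, every unit vector has coordinates in $[-1,1]$ in this basis. Hence $\pi_j\le\sum_l|a_l^{\mathsf T}\zeta_j|$ and $\sum_j\pi_j\le r$. Round each $\pi_j$ up to a multiple of $1/q$. The new sum $S$ is at most $r+1$.

Draw $q'$ independent indices with probabilities $\pi_j/S$. Let $Z'$ be generated by the corresponding vectors $S\zeta_j/(q'\pi_j)$. For a unit vector $a$, the number $|a^{\mathsf T}Z'|$ is an average of $q'$ independent variables in $[0,S]$ with mean one. Put $\theta=\delta/10$. By Chernoff's bound, this average differs from one by more than $\theta$ with probability at most $2\exp(-q'\theta^2/(3S))$.

The unit sphere has a $\theta$-net of at most $(3/\theta)^r$ points. For the stated $q'$, with probability at least $1-\beta$, no such deviation occurs on the net. The maximum of $|a^{\mathsf T}Z'|$ on the sphere is then at most $(1+\theta)/(1-\theta)\le1+3\theta$. The minimum is at least $1-\theta-\theta(1+3\theta)\ge1-3\theta$. Take $\hat Z=Z'/(1-3\theta)$. ∎

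**Lemma 4.** *Given $w,\eta,N$ and $\delta,\beta\in(0,1)$, put $P=\sum_{d\le N}P_d(w,\eta)$. One can compute $\hat P$ such that $P\le\hat P\le e^\delta P$ with probability at least $1-\beta$. The time is polynomial in the size of the data, $N$, $1/\delta$ and $\log(1/\beta)$.*

*Proof.* We first reduce (5) to bilinear operations in spaces of polynomial dimension. Let $g_i$ depend on the entries of $Ax$ indexed by $I_i$, where $|I_i|\le s$. Let $\mathcal S_p$ be the space of $m$-tuples whose $i$th entry is a homogeneous polynomial of degree $p$ in formal variables $(\xi_l)_{l\in I_i}$. Its dimension is at most $m(p+1)^s$.

Define $\iota:\mathbb R^n\to\mathcal S_1$ by $\iota(x)_i=\sum_{l\in I_i}(Ax)_l\xi_l$. Let $\Lambda_p:\mathcal S_p\to\mathbb R^m$ replace $\xi^\alpha$ in the $i$th entry by $g_{i\alpha}\alpha!/p!$. Then
$$g^{(p)}(x^1,\dots,x^p)=\Lambda_p\big(\iota(x^1)\odot\dots\odot\iota(x^p)\big),$$
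because both sides are symmetric multilinear maps that agree on the diagonal. Hence (5) is computed by
$$Y_{d,1}=\iota Z_d,\qquad Y_{d,p}=\sum_{e=1}^{d-p+1}Y_{d-e,p-1}\odot Y_{e,1},\qquad W_d=\sum_{p=2}^d\Lambda_pY_{d,p},$$
where $\odot$ acts on all pairs of generators.

Run this recursion for $d\le N$. Apply Lemma 3 to each $Y_{d,p}$ with $p\ge2$ as soon as it is formed, with accuracy $\delta/N$, failure probability $\beta/N^2$ and fresh randomness. If all reductions succeed, Lemma 1 and induction give
$$Y_{d,p}\subseteq\hat Y_{d,p}\subseteq(1+\delta/N)^{d-1}Y_{d,p}.$$
Indeed, the two factors and the new reduction contribute the exponent $(d-e-1)+(e-1)+1=d-1$. The inclusions pass to $W_d$ and $Z_d$, which gives the estimate.

The length of a reduced list is polynomial and does not depend on its length before reduction. Hence all lists have polynomial length. Each computed generator is an exact generator of degree at most $N$, multiplied by at most $N$ sampling weights. Its bit length is therefore polynomial as well. ∎

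### B. Proof of Theorem 2

Put $\varepsilon'=\varepsilon/3$, $t=e^{-\varepsilon'}$, $N=\lceil\log(2\Gamma/\eta)/\varepsilon'\rceil$ and $\Theta=1+\log(1/\eta)$. For each row $i$ whose polynomial is not identically zero, define
$$\Psi_i(y)=\log\Big(b_i^{-1}\sum_{d\le N}P_{d,i}(e^y,\eta/2)\Big).$$
This is a log-sum-exp function with exponents in $[0,N]$. It is convex, and $0\le\partial_j^2\Psi_i\le N^2$. By Lemma 2, the box $|u|\le te^y$ is secure if all $\Psi_i(y)\le0$.

For $w'\in\mathcal W_\eta\cap[\eta,1/\eta]^k$, define the target cube
$$\mathcal Q(w')=\log w'-[\varepsilon',2\varepsilon']^k\subset[-\Theta,\Theta]^k .$$
On this cube $(e^y,\eta/2)\le e^{-\varepsilon'}(w',\eta)$, so every $\Psi_i$ is at most $-\varepsilon'$.

Run the central-cut ellipsoid method [23], starting from a ball that contains $[-\Theta,\Theta]^k$. A center outside this cube is cut by a coordinate direction. At any other center $y$, use Lemma 4 to overestimate all $\Psi_i(y)$ with additive error at most $\delta$, where $\sqrt\delta=\varepsilon'/(8k\Theta N^2)$. Rounding $e^y$ upward to a rational vector is included in this error. There are two cases.

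*All estimates are nonpositive.* Record $te^y$ as secure, and cut with a supergradient of $y\mapsto c(te^y)$. The cut removes only points whose value is at most the recorded one. If the supergradient vanishes, stop, since the recorded value is maximal.

*Some estimate is positive.* Then $\Psi_i(y)>-\delta$ for that row. Forward differences with step $\sqrt\delta$ give a vector $a$ within $2N^2\sqrt\delta$ of $\nabla\Psi_i(y)$ in each entry. For $y'$ in any target cube, convexity gives
$$a^{\mathsf T}(y'-y)\le-\varepsilon'+\delta+4k\Theta N^2\sqrt\delta<0 .$$
Cutting with $a$ therefore keeps every target cube. If $a=0$, no target cube exists and we stop.

After $O(k^2\log(k\Theta/\varepsilon'))$ steps, the ellipsoid has volume less than $(\varepsilon')^k$. Each target cube has then lost a point $y'$, necessarily through an objective cut. So the best recorded $w$ satisfies
$$c(w)\ge c(te^{y'})\ge c(e^{-\varepsilon}w')\ge c((1-\varepsilon)w').$$
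Divide $\beta$ among the polynomially many calls to Lemma 4. The ellipsoid updates are carried out in finite precision as in [23]. ∎

## Appendix C. Comparison with other self-mapped sets

**Proof of Theorem 3.** Form (5) with the parameters $t^2w$ and $t(1-t)\eta_0$. Lift the generators to the space of pairs $(x,u)$: the $j$th input generator of $Z_1$ receives the $u$-part $t^2w_je_j$, and all others receive zero. Let $Z_d'$ be the image of the lifted $Z_d$ under $(x,u)\mapsto A'x+A''u$. Put
$$W_d'=\sum_{p=2}^d\ \sum_{d_1+\dots+d_p=d}g'^{(p)}[Z'_{d_1},\dots,Z'_{d_p}].$$
A homogeneous polynomial determines its symmetric multilinear map. The power series identities therefore give, generator by generator,
$$Z_d=H'W_d',\qquad EW_d=E'W_d',\qquad Z_d'=A'H'W_d'\qquad(d\ge2).$$

Let $\lambda_N=\sum_{d\le N}|Z_d'|$. Lemma 1 gives $\sum_{d=2}^{N+1}|W_d'|\le\hat g'(\lambda_N)$. We claim that
$$\lambda_N\le t\ell'\quad\text{for all }N.\tag{14}$$
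By the thickness condition and (10),
$$\lambda_1\le t^2|A'G+A''|w+t(1-t)\ell'\le t\ell' .$$
If $\lambda_N\le t\ell'$, then $\hat g'(\lambda_N)\le t^2\hat g'(\ell')$, since all terms have degree at least two. Using (10) again,
$$\lambda_{N+1}\le\lambda_1+t^2|A'H'|\hat g'(\ell')\le t^2\ell'+t(1-t)\ell'=t\ell' .$$
This proves (14), and hence $\sum_d|W_d'|\le t^2\hat g'(\ell')$. Now (11) and the thickness condition give $\sum_dP_d\le t^2b+t(1-t)b\le b$. The first assertion is the case $t=1$, $\eta_0=0$. ∎

**Proof of Corollary 2.** Let a bar denote the average of a $+$ bound and the corresponding $-$ bound. Averaging opposite inequalities in (4) gives (10) and (11) with $A''=0$, with $\bar\ell_x$ in place of $\ell'$, and with $\bar g'$ in place of $\hat g'(\ell')$. After dividing by $\chi$, it remains to check that
$$\chi\,\hat g'(\bar\ell_x/\chi)\le\bar g' .\tag{15}$$

For $z_iz_l$ with $i\ne l$, the values at the four corners give $\bar g'\ge\bar\ell_i\bar\ell_l$. For $z_i^2$ we have $\bar g'\ge\bar\ell_i^2/2$. Thus (15) holds with $\chi=2$.

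For part 2, write $\delta\varphi=\varphi-\varphi(0)$, and let $\delta_2\varphi$ be the residual of $\varphi$. The bounds of [1] treat separately the three terms of
$$\delta_2(\varphi\psi)=\delta\varphi\,\delta\psi+\varphi(0)\,\delta_2\psi+\psi(0)\,\delta_2\varphi .$$
By the same corner argument, the averaged bound for the first term is at least $\overline{\delta\varphi}\;\overline{\delta\psi}$. If $a$ is the averaged bound on the argument, the averaged one-variable bounds are at least as follows.

| $\varphi$ | $\cos$ | $\sin$ | $\cosh$ | $\sinh$ |
|---|---|---|---|---|
| $\overline{\delta\varphi}$ | $(1-\cos a)/2$ | $2a/\pi$ | $(\cosh a-1)/2$ | $\sinh a$ |
| $\overline{\delta_2\varphi}$ | $(1-\cos a)/2$ | $a-\sin a$ | $(\cosh a-1)/2$ | $\sinh a-a$ |

It suffices that the majorants of $\delta\varphi$ and $\delta_2\varphi$ at $a/3$ be at most $1/\sqrt3$ and $1/3$ times these entries, respectively. For the hyperbolic functions this holds term by term. For the others it follows from
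$$\cosh\tfrac a3-1\le\tfrac{1-\cos a}6,\qquad\sinh\tfrac a3\le\tfrac{2a}{\sqrt3\pi},\qquad\sinh\tfrac a3-\tfrac a3\le\tfrac{a-\sin a}3 .$$
Divide these by $a^2$, $a$ and $a^3$. On $(0,\pi/2]$ the left sides increase and the right sides do not, so it is enough to take $a=\pi/2$. There the inequalities follow from $0.141<0.166$, $0.548<0.577$ and $0.025<0.190$. ∎

**Proof of Proposition 1.** Let $\xi_1,\dots,\xi_q\in\{\pm1\}^p$, with $q=O(p^2)$, be a sample space of four-wise independent unbiased signs [24]. Write $\xi,\xi'$ for independent uniform samples from it. Consider
$$s=u\in\mathbb R^{q+1},\qquad y=\frac{s_0}q\sum_{j=1}^qs_j\xi_j\in\mathbb R^p,\qquad x_0=y^{\mathsf T}y,$$
with every state variable limited to $[-1,1]$.

For $w=r\mathbf 1$ and $\eta=0$, only $Z_1,Z_2,Z_4$ are nonzero. They bound the entries of $s$, $y$ and $x_0$ by $r$, $r^2$ and $r^4\,\mathbb E|\xi^{\mathsf T}\xi'|\le r^4\sqrt p$, respectively. Hence $r=p^{-1/8}$ is accepted.

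Now take a majorant certificate for $r\mathbf 1$, and let $a_i$ be the $y$-part of its $i$th linear form. By (14) and Hölder's inequality,
$$\ell_i'\ge r^2\,\mathbb E|a_i^{\mathsf T}\xi|\ge r^2\|a_i\|_2/\sqrt3,$$
because $\mathbb E(a_i^{\mathsf T}\xi)^4\le3\|a_i\|_2^4$. Let $\sum c_{il}z_i'z_l'$ be the quadratic part of the $x_0$-entry of $H'g'$. By (11), $\sum|c_{il}|\ell_i'\ell_l'\le1$. On the $y$-subspace this quadratic form equals $y^{\mathsf T}y$. Taking traces gives
$$p\le\sum|c_{il}|\,\|a_i\|_2\|a_l\|_2\le3r^{-4}.\qquad∎$$

**Proof of Proposition 2.** The hypotheses give $\|Gu\|\le1$ and $|Du|\le-h_\star$ on the box. They also give $\|Hg(x)\|\le\|x\|^2$ and $|Eg(x)|\le-h_\star\|x\|^2$. By polarization, the associated bilinear maps obey the same bounds with an extra factor $2$.

The terms of $P_d$ are indexed by binary trees with $d$ leaves, each leaf carrying a generator of $Z_1$. There are at most $4^{d-1}$ trees and $2^d$ ways to choose the leaves that carry input generators. Fix these choices, the generators $\eta He_l$ at the other leaves, and a row $i$. What remains is a multilinear form of order at most $d$ on $[-1,1]^k$. Its supremum is at most $2^{d-1}b_i\prod\|\eta He_l\|$.

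For a form of order $d'\ge1$, the sum of the absolute coefficients is at most $(2k)^{(d'-1)/2}$ times its supremum. To see this, fix the first index and apply the Cauchy–Schwarz inequality to the others. Then use Khinchin's inequality $\|a\|_2\le\sqrt2\,\mathbb E|\sum_j\pm a_j|$ [25] in each of those $d'-1$ arguments, and sum over the first index.

Summing over the generators $\eta He_l$ costs a factor at most one. Hence $P_d(w,\eta)\le2^d(8\sqrt{2k})^{d-1}b$. Since $t(2+16\sqrt{2k})\le1$, we obtain $\sum_dt^dP_d\le b$. ∎

## Appendix D. Analysis of the test networks

### A. Proof of Theorem 4

Orient the ring lines toward the slack. Let $z^\circ$ equal $1$ on them and $0$ on the tie. Then $z^\circ$ lies in the range of $A$, and $B=z^\circ/2$. Solutions require $|u|\le2$, and in that case $z=\arcsin(u/2)z^\circ$ solves the equations. Uniqueness gives the security region.

Define the norm
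$$\|z\|=\min_\lambda\big(|\lambda|+\sqrt L\,\|z-\lambda z^\circ\|_\mu\big).$$
Since $\mu_e\ge1/L$, we have $\|z\|_\infty\le\sqrt L\|z\|_\mu$. Together with $z^\circ\odot z^\circ=z^\circ$, this gives $\|z\|_\infty\le\|z\|$ and $\|z\odot z'\|\le\|z\|\|z'\|$. Also $\|\Pi z\|\le\|z\|$, because $\Pi z^\circ=z^\circ$.

Let $S_N$ be the sum of the norms of all generators of $AZ_1,\dots,AZ_N$. By (5),
$$S_1\le w/2+5L^{3/2}\eta,\qquad S_{N+1}\le S_1+\sinh S_N-S_N .$$
If $S_1\le2\gamma-\sinh\gamma$, induction gives $S_N\le\gamma$ for all $N$, so $w\in\mathcal W_\eta$. For $\gamma\le1$,
$$\sinh\gamma+\sin\gamma-2\gamma\le\gamma^5/59.9\le\gamma^4\sin\gamma/50,$$
which proves the second assertion.

For the last assertion, send a unit current between the ends of the tie. Half of it uses the tie, and a quarter uses each half of the ring. So the row of $|\Pi|$ for the tie equals $1/4$ on all $4L$ ring lines.

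Let $u$ be certified and put $a=\arcsin(|u|/2)$. The interval assigned to the residual of a ring line contains its value at the solution. It also contains $0$. For (4) this is clear. For [6] it holds because a convex upper envelope that is exact at the base point is nonnegative, and a concave lower one is nonpositive. Each interval thus has length at least $a-\sin a\ge a^3/7$. Adding the two inequalities for the tie gives $La^3/7\le2\gamma$. Hence $|u|\le2a\le5(\gamma/L)^{1/3}$. ∎

### B. Proof of Theorem 5

We use dyadic and paraproduct decompositions in the standard manner [26]. The symbol $\lesssim$ hides absolute constants.

Buses are points of $\mathbb T=(\mathbb Z/L\mathbb Z)^2$, and $|y|$ is the length of a shortest representative. Let $\nabla_1,\nabla_2$ be the forward differences. Let $K$ be the mean-zero solution of $\nabla^{\mathsf T}\nabla K=\delta_0-L^{-2}$. Then $Bu=\nabla K*u$, and $\Pi$ is convolution with the kernels $\nabla_i\nabla_l^{\mathsf T}K$. For $w\ne0$, let $\sigma$ be the largest entry of $|B|w$.

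*Step 1: the Green function.* Fix a smooth radial cutoff $\psi$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Put $\psi_1=1-\psi$, and $\psi_\tau(\xi)=\psi(\tau\xi/2)-\psi(\tau\xi)$ for $\tau=2,4,\dots$. Let $\kappa_\tau$ be the function on $\mathbb Z^2$ with Fourier transform $\psi_\tau(\xi)/(4-2\cos\xi_1-2\cos\xi_2)$.

This symbol has size $O(\tau^2)$ on a support of area $O(\tau^{-2})$. Each derivative in $\xi$ costs a factor $O(\tau)$, and each difference in $y$ gains a factor $O(1/\tau)$. Integration by parts gives
$$|\nabla^a\kappa_\tau(y)|\lesssim\tau^{-a}(1+|y|/\tau)^{-6},\qquad a=1,2,3.\tag{16}$$
For $\tau\le L$, the periodization $K_\tau$ of $\kappa_\tau$ obeys the same bounds on $\mathbb T$. Since $\sum_{\tau\le L}\psi_\tau=1$ at all nonzero frequencies of $\mathbb T$, we have $K=\sum_{\tau\le L}K_\tau$.

By (16), at a shortest representative, $\nabla K$ differs by $O(1/L)$ from $\sum_{\tau\ge1}\nabla\kappa_\tau=-\nabla\mathfrak a/4$. Here $\mathfrak a$ is the potential kernel of simple random walk on $\mathbb Z^2$. It satisfies $\mathfrak a(y)=\frac2\pi\log|y|+\text{const}+O(|y|^{-2})$ [27, Sec. 4.4]. Therefore
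$$\nabla_iK(y)=-\frac{y_i}{2\pi|y|^2}+O(|y|^{-2}+L^{-1}),\qquad|y|\ge2 .\tag{17}$$

*Step 2: a potential bound.* We claim that, for every $y$,
$$\sum_j\frac{w_j}{1+|y-j|}\lesssim\sigma .\tag{18}$$
By (17), there is an absolute $r_0$ such that $|\nabla_1K(y)|+|\nabla_2K(y)|\gtrsim1/|y|$ for $r_0\le|y|\le L/r_0$. This bounds the part of the sum with $|y-j|$ in that range.

A unit input at $j$ sends a total flow $1-L^{-2}$ through the four adjacent lines. So $w_j\le8\sigma$, which bounds the near part.

For the far part it suffices that $\sum_jw_j\lesssim L\sigma$. If $L\ge4r_0^2$, this follows by averaging the middle-range bound over $y$. Otherwise it follows from $w_j\le8\sigma$. This proves (18).

For dyadic $\tau\le L$ define
$$\omega_\tau(y)=\sum_j\frac{w_j\,\tau^{1/2}}{(\tau+|y-j|)^{3/2}},\qquad\phi_\tau(y)=\tau^{-2}(1+|y|/\tau)^{-6}.$$
From (18) and the triangle inequality,
$$\sum_\tau\omega_\tau\lesssim\sigma,\qquad\omega_\tau(y')\le(1+|y-y'|/\tau)^{3/2}\omega_\tau(y).\tag{19}$$
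Moreover,
$$\omega_{\tau'}\le(\tau'/\tau)^{1/2}\omega_\tau\quad(\tau'\ge\tau),\qquad\phi_\tau*\omega_{\tau'}\lesssim(\tau'/\tau)^{1/2}\omega_\tau\quad(\tau'\le\tau).\tag{20}$$
The first inequality holds term by term. For the second, take one source $j=0$ and split the convolution over $y'$ at $|y'|=\tau$.

- For $|y'|\ge\tau$, use $(\tau'+|y'|)^{-3/2}\lesssim(1+|y-y'|/\tau)^{3/2}(\tau+|y|)^{-3/2}$.
- For $|y'|<\tau$, use $\phi_\tau(y-y')\lesssim\phi_\tau(y)$ and $\sum_{|y'|<\tau}(1+|y'|)^{-3/2}\lesssim\tau^{1/2}$.

*Step 3: a norm on lists of generators.* Regard a list $Y$ of line vectors as a function on $\mathbb T\times\{1,2\}$ with values in $\ell_1$. Let $\|Y(y)\|$ be the larger of its two $\ell_1$ norms at $y$. Let $[\![Y]\!]$ be the least $\lambda$ for which there is a decomposition $Y=\sum_\tau Y_\tau$ with
$$\|Y_\tau(y)\|\le\lambda\omega_\tau(y),\qquad\|\nabla_lY_\tau(y)\|\le\lambda\omega_\tau(y)/\tau\qquad(l=1,2).$$
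This quantity is subadditive under concatenation. Write $Y\otimes Y'$ for the list of all entrywise products. We claim that
$$\|Y(y)\|\lesssim\sigma[\![Y]\!],\qquad[\![Y\otimes Y']\!]\lesssim\sigma[\![Y]\!][\![Y']\!],\qquad[\![\Pi Y]\!]\lesssim[\![Y]\!].\tag{21}$$
Normalize $[\![Y]\!]=[\![Y']\!]=1$. The first bound follows from (19).

For the second, take as the piece of scale $\tau$
$$Y_\tau\otimes\sum_{\tau'\ge\tau}Y'_{\tau'}+\Big(\sum_{\tau'>\tau}Y_{\tau'}\Big)\otimes Y'_\tau .$$
The two sums have norm $O(\sigma)$, and their differences have norm $O(\sigma/\tau)$. The $\ell_1$ norm is multiplicative under $\otimes$, so the discrete product rule gives the bound.

For the third, take as the piece of scale $\tau$ the convolution of $Y$ with $\nabla\nabla^{\mathsf T}K_\tau$. Let $\pi$ be an entry of this kernel, or $\tau$ times a difference of an entry. Then $\pi$ sums to zero, and $|\pi|\lesssim\phi_\tau$ by (16). We must show that $\|\pi*Y(y)\|\lesssim\omega_\tau(y)$.

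If $\tau'\le\tau$, then (20) gives $\|\pi*Y_{\tau'}\|\lesssim(\tau'/\tau)^{1/2}\omega_\tau$. If $\tau'>\tau$, summing differences along a shortest lattice path and using (19) gives
$$\|Y_{\tau'}(y')-Y_{\tau'}(y)\|\lesssim\frac{|y-y'|}{\tau'}\big(1+|y-y'|/\tau\big)^{3/2}\omega_{\tau'}(y).$$
Since $\pi$ sums to zero, it follows that $\|\pi*Y_{\tau'}\|\lesssim(\tau/\tau')\omega_{\tau'}\le(\tau/\tau')^{1/2}\omega_\tau$. Summing over $\tau'$ proves (21).

*Step 4: proof of part 1.* Suppose that $\gamma/2\le\sigma\le2\gamma$. By (16), the list $(w_j\nabla K(\cdot-j))_j$ has $[\![\cdot]\!]\lesssim1$.

The other generators of $AZ_1$ form the list $-\Pi V$, where $V$ consists of the coordinate vectors multiplied by $\eta$. Assign all of $V$ to the scale $\tau=1$. Since $|\nabla K|\lesssim1$, we have $\sigma\lesssim\sum_jw_j$, and so $\omega_1\gtrsim\sigma L^{-3/2}$. Thus $[\![\Pi V]\!]\lesssim\eta L^{3/2}/\sigma\lesssim\gamma^2$.

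Let $S_N=\sum_{d\le N}[\![AZ_d]\!]$, so that $S_1\lesssim1$. The series of $\sin z-z$ starts at degree three. By (5) and (21), for an absolute constant $c_2$,
$$S_{N+1}-S_1\lesssim\sum_{p\ge3}(c_2\gamma)^{p-1}S_N^p/p! .$$
For small $\gamma_0$, induction gives $S_N\le S_1+1$ for all $N$, and then $S_N-S_1\lesssim\gamma^2$. The first bound in (21) yields an absolute $c_1$ with
$$\eta|C|\mathbf 1+\sum_{d\ge2}|AZ_d|\le c_1\gamma^3\mathbf 1 .\tag{22}$$

Take $\gamma_0\le1/3$ with $c_1\gamma_0^2\le1/2$. By (22) and monotonicity in $w$, every $w$ with $\sigma\le\gamma-c_1\gamma^3$ belongs to $\mathcal W_\eta$.

Conversely, suppose that $\sigma>\gamma+c_1\gamma^3$. Shrink the box, if necessary, so that also $\sigma\le2\gamma$. Apply Theorem 1 with $N=\infty$ and the angle limit relaxed to $1$. By (22), every input in the box has a solution with $|z-Bu|\le c_1\gamma^3\mathbf 1$. At a vertex where an entry of $Bu$ equals $\sigma$, this solution violates the limit $\gamma$. By uniqueness, that vertex is not secure.

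So a secure box has $\sigma\le\gamma+c_1\gamma^3$, and scaling it by $1-2c_1\gamma^2$ puts it in $\mathcal W_\eta$.

*Step 5: proof of part 2.* For a cube, symmetry gives $|B|w=\sigma\mathbf 1$, and all rows of $|\Pi|$ have the same sum $\Sigma$.

The function $\nabla_1K$ sums to zero on each horizontal cycle. Its total variation on the cycle at height $j$ is therefore at least $|\nabla_1K(j,j)|$. By (17), this is $\gtrsim1/j$ for $r_0\le j\le L/r_0$, after enlarging $r_0$. Hence $\Sigma\gtrsim\log L$ for large $L$.

Averaging the opposite inequalities in (4) gives $\bar\ell_x\ge\sigma\mathbf 1+|\Pi|\bar\ell_x^{\,3}/7$. The smallest entry $\lambda$ of $\bar\ell_x$ thus satisfies $\lambda\ge\sigma$ and $\lambda\ge\Sigma\lambda^3/7$. So $\sigma\le\sqrt{7/\Sigma}\lesssim1/\sqrt{\log L}$. For bounded $L$, the same conclusion follows from $\sigma\le1$.

By Step 4, the cube with $\sigma=\gamma/2$ is secure, which gives the stated ratio. Finally, choose $c_0\ge2c_1$ large enough for this ratio, and decrease $\gamma_0$ so that $c_0\gamma_0^2<1$. ∎
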